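# Small-Loss Oracle-Efficient Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner can compete with an exponentially large policy class by calling an offline optimization oracle. When an adversary chooses the contexts as well as the losses, this requires some structure, and the standard assumption is a *separator*: a set of $d$ contexts that tells all $N$ policies apart. Syrgkanis, Krishnamurthy and Schapire (2016a) obtained regret $O(d^{3/4}KT^{2/3}\sqrt{\ln N})$ for $K$ actions in this setting, and left open whether a $\sqrt T$ rate is possible. We show that it is. Our algorithm makes $\widetilde O(K)$ expected oracle calls per round. With high probability against adaptive adversaries, its regret is $\widetilde O\big(d^{1/4}(\ln N)^{3/4}\sqrt{KL_T^*}+K\sqrt d(\ln N)^{3/2}\big)$, where $L_T^*\le T$ is the loss of the best policy. The starting point is the *approximability* condition of Wang et al. (2022), which we combine with a rejection step and an isoperimetric inequality for Gaussian noise. The results extend to semi-bandit feedback, and to classes of bounded eluder dimension when no separator is supplied.

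## 1 Introduction

In the contextual bandit problem, a learner repeatedly sees a context, selects one of $K$ actions, and observes the loss of that action only. Its regret is measured against the best of $N$ policies. Exp4 has regret $O(\sqrt{KT\ln N})$ on arbitrary contexts and losses (Auer et al., 2002), but it stores a weight for every policy.

An *oracle-efficient* learner instead accesses the policies through a routine that returns the best one on a given dataset. Such a routine is not enough in general (Hazan and Koren, 2016). Most positive results therefore assume that the contexts are random or known beforehand.

Syrgkanis et al. (2016a) proposed an assumption that leaves the contexts unrestricted. The learner is given $d$ contexts such that any two policies disagree on at least one of them. For disjunctions or parities of $n$ bits, the $n$ unit vectors suffice. Their regret bound is $O(d^{3/4}KT^{2/3}\sqrt{\ln N})$. They note that it misses the optimal $\sqrt T$ dependence, and pose its improvement as an open problem. To our knowledge, the exponent $2/3$ has not been lowered since. A more demanding question, raised for contextual bandits by Agarwal et al. (2017), is whether an oracle-efficient learner can replace $T$ by the loss $L_T^*$ of the best policy.

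The exponent $2/3$ comes from an additive stability analysis. That analysis charges the square of an importance-weighted loss, even when the leader is very unlikely to suffer this loss. Working with full information, Wang et al. (2022) showed how to obtain *multiplicative* stability: cancel the new loss with a small shift of the noise, chosen separately for each possible leader. We bring this idea to bandit feedback and obtain the following results.

- **A reduction from stability to small-loss bandit regret.** Approximability asks only for an inequality, so the shift needs to pay only for the leader's own loss. We turn this into a high-probability small-loss bound by occasionally rejecting rare actions (Theorem 1).

- **Square-root regret for small separators.** We obtain regret $\widetilde O(d^{1/4}(\ln N)^{3/4}\sqrt{KT})$, together with its small-loss version (Theorem 2). The dependence on $K$ and $T$ is optimal up to logarithms. The improvement in $d$ comes from Gaussian noise, for which the cost of the shift scales with $\ln N$ instead of $d$.

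- **Learning without a given separator.** If the class has eluder dimension $d$, the learner can collect the contexts it needs during play and obtain regret $\widetilde O(\sqrt{dKT\ln N})$ (Theorem 3).

We do not reach the minimax rate $\sqrt{KT\ln N}$ itself. Theorem 2 exceeds it by a factor $\widetilde O((d\ln N)^{1/4})$. Throughout, $\widetilde O$ hides logarithms of $d$, $K$, $T$ and the inverse failure probability, but not of $N$.

## 2 Related Work

We draw on two lines of research, reviewed in turn.

### 2.1 Oracle-efficient learning

Agarwal et al. (2014) achieve near-optimal regret when contexts and losses are i.i.d. For i.i.d. contexts and adversarial losses, Rakhlin and Sridharan (2016) obtained the rate $T^{3/4}$, and Syrgkanis et al. (2016b) obtained $T^{2/3}$. Banihashem and Hajiaghayi (2026) recently reached a near-optimal rate, given samples from the context distribution. Buzaglo and Hazan (2026) treat the corresponding classification problem. These results do not cover adversarial contexts. Attias et al. (2025, 2026) study the tradeoff between regret and oracle calls under full information.

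Dudík et al. (2020) introduced perturbations generated by a matrix, and Wang et al. (2022) introduced approximability for such matrices. Neel et al. (2019) had earlier used a leader-dependent shift on a separator to prove differential privacy. Block and Shetty (2025) derive full-information small-loss bounds from Gaussian perturbations of separated classes. Our Gaussian inequality is related to the surface-area bound of Nazarov (2003), but it scales with the measure of the polytope. Its proof uses a standard entropy identity for Brownian motion (see Lehec, 2013).

### 2.2 Small-loss bounds with partial feedback

Allenberg et al. (2006) obtained small-loss bandit bounds by refusing to play rare actions. Neu (2015) handled semi-bandits without contexts. For contextual bandits, Allen-Zhu et al. (2018) obtained a $\sqrt{L_T^*}$ bound by enumerating the policies. Foster and Krishnamurthy (2021) did so with an online regression oracle, assuming a well-specified loss model. Abernethy et al. (2019) connect small-loss bounds with multiplicative stability.

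We use geometric resampling and the logarithmic transformation of loss estimates from Neu and Bartók (2016). We analyze the perturbed leader through its potential, as in Abernethy et al. (2014).

## 3 Perturbed Leaders with Bandit Feedback

This section proves a regret bound for any stable perturbation. Oracle implementations follow in Section 4.

**Preliminaries.** We work in the semi-bandit model of Syrgkanis et al. (2016a). There are $K\ge2$ items. An action is a set of at most $m\le K$ items, identified with its indicator vector. Ordinary contextual bandits are the case of singleton actions, where $m=1$. A policy maps contexts to actions. The class $\Pi$ has at most $N$ policies, where $N\ge 2$, and the learner knows $N$ and $T$.

In round $t$, the adversary chooses a context $x_t$ and a vector $\ell_t\in[0,1]^K$, possibly depending on all earlier rounds. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(j)$ for $j\in a_t$. Write
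$$A_t=\sum_{i\le t}\langle a_i,\ell_i\rangle,\qquad L_t(\pi)=\sum_{i\le t}\langle\pi(x_i),\ell_i\rangle,\qquad L_T^*=\min_\pi L_T(\pi).$$
The regret is $R_T=A_T-L_T^*$. Given a list of pairs $(x,z)$ with $z\in\mathbb R^K$, the oracle returns a policy minimizing $\sum_{(x,z)}\langle\pi(x),z\rangle$.

A *perturbation* consists of distinct rows $\Gamma^\pi\in[0,1]^D$, one per policy, and a symmetric integrable random vector $\alpha\in\mathbb R^D$ with a density. For $L\in\mathbb R^\Pi$ and $\eta>0$, the *leader* is the almost surely unique minimizer of
$$L(\pi)+\langle\Gamma^\pi,\alpha\rangle/\eta .$$
Let $p_L$ be its distribution, and let $B=\mathbb E\max_\pi\langle\Gamma^\pi,\alpha\rangle$.

Loss estimates are unbounded, so we need a notion of stability that holds at every scale.

**Definition 1 ($\gamma$-stability).** A perturbation is $\gamma$-stable if, for all $\eta$, $L$, $\pi$ and all functions $f(\cdot)=\langle\,\cdot\,(x),z\rangle$ with $z\in\mathbb R_+^K$,
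$$p_{L+f}(\pi)\ \ge\ e^{-\gamma\eta f(\pi)}\,p_L(\pi)-(NT)^{-2}.$$

The next definition is that of Wang et al. (2022), specialized to losses supported on a single item.

**Definition 2 ($\gamma$-approximability).** The matrix $\Gamma$ is $\gamma$-approximable if for every policy $\pi$, context $x$ and item $j$, there is a vector $s$ with $\|s\|_1\le\gamma$ such that
$$\langle\Gamma^\pi-\Gamma^{\pi'},s\rangle\ \ge\ \pi(x)_j-\pi'(x)_j\qquad\text{for all }\pi'\in\Pi .$$

If $j\notin\pi(x)$, then $s=0$ works. Thus an item that $\pi$ does not play requires no shift, however large its estimated loss. This gives the following version of their stability lemma.

**Lemma 1.** *If $\Gamma$ is $\gamma$-approximable and $\alpha$ has independent standard Laplace coordinates, then the perturbation is $\gamma$-stable.*

**Simple example.** The identity matrix is $1$-approximable, with $s=\Gamma^\pi$, and it has $B=O(\ln N)$. Using it requires listing all policies.

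In Algorithm 1, a *draw* in round $t$ means sampling fresh noise, finding the leader for $\widehat L_{t-1}$, and returning that leader's action on $x_t$.

> **Algorithm 1: Perturbed leader with rejection**
>
> **Input:** a $\gamma$-stable perturbation, $0<\kappa\le 1/(16K)$, and $\beta\in(0,1)$.
> Set $\eta=\kappa/\gamma$, $r=\lceil6\ln(6KT/\beta)\rceil$ and $\widehat L_0=0$. In round $t$:
>
> 1. Make a draw to obtain a proposal $a$.
> 2. Separately for each $j\in a$, count the draws $n_j$ needed to see $j$ a total of $r$ times. Set $U=\frac2r\sum_{j\in a}n_j$.
> 3. Set $w=1-2\kappa U$ if $\kappa U\le1/4$, and $w=0$ otherwise. Accept with probability $w$. On rejection, return to step 1.
> 4. Play $a_t=a$. Separately for each $j\in a$, count the new draws $G_j$ needed to see $j$ once. Set $y_j=\ell_t(j)G_j/w$ for $j\in a$, and $y_j=0$ otherwise.
> 5. Let $Y=\sum_jy_j$ and $z=\frac{\ln(1+\kappa Y)}{\kappa Y}\,y$, with $z=0$ if $Y=0$. Set $\widehat L_t(\pi)=\widehat L_{t-1}(\pi)+\langle\pi(x_t),z\rangle$.

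To see the purpose of rejection, take $m=1$ and suppose the draw probabilities $q_j$ were known. By stability, an estimate $y_j$ raises the expected perturbed minimum by at least $q_jy_j/(1+\kappa y_j)$, up to a negligible error. Suppose we play $j$ with probability proportional to $(q_j-\kappa)_+$ and use $y_j=\ell_t(j)/(q_j-\kappa)$. Then this increase is at least $\ell_t(j)$, so the potential pays for the learner's entire loss. Only $\kappa K$ probability mass has been removed. Steps 2–4 achieve the same effect using draws alone.

**Lemma 2.** *Let $C(\beta)=\gamma B+\ln(9N/\beta^2)+2$. With probability at least $1-\beta$, Algorithm 1 satisfies*
$$A_t-L_t(\pi)\le20\kappa K A_t+C(\beta)/\kappa\qquad\text{for all }t\le T,\ \pi\in\Pi .$$
*The expected number of draws in each round is $O(Kr)$.*

To tune $\kappa$, set $C=C(\beta/T)$ and work in phases $i=0,1,\dots$. Phase $i$ restarts Algorithm 1 with $\kappa_i=2^{-i}/(16K)$ and confidence parameter $\beta/T$. It ends once the learner's loss within the phase reaches $C/(K\kappa_i^2)$.

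**Theorem 1.** *For any $\gamma$-stable perturbation, the phased algorithm makes $O(K\ln(KT/\beta))$ expected draws per round. With probability at least $1-\beta$,*
$$R_T=O\Big(\sqrt{KC\,L_T^*}+KC\Big),\qquad C=O\big(\gamma B+\ln(NT/\beta)\big).$$

The proofs are in Appendix A. Since both $R_T$ and $L_T^*$ are at most $mT$, the theorem also gives $R_T=O(\sqrt{KCmT})$.

## 4 Oracle-efficiency and Small Separators

Let $X$ be a known separator of size $d$, and define
$$\Gamma_X^\pi=(\pi(x))_{x\in X}\in\{0,1\}^{dK}.$$
These rows are distinct, and $\langle\Gamma_X^\pi,\alpha\rangle=\sum_{x\in X}\langle\pi(x),\alpha_x\rangle$. We store $\widehat L_t$ as its list of pairs $(x_i,z_i)$. A draw is then one oracle call on at most $T+d$ pairs.

### 4.1 The regret bound for separators

We begin with Laplace noise.

**Lemma 3.** *With Laplace noise, $\Gamma_X$ has $B\le3\sqrt{dm\ln N}+2\ln N$. Moreover:*

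*(a) Suppose all actions have exactly $m$ items, and each policy is identified within $\Pi$ by its actions on some $\tau$ contexts of $X$. Then $\Gamma_X$ is $\tau m$-approximable.*

*(b) If $X$ contains every context, then $\Gamma_X$ is $1$-approximable.*

We may always take $\tau=d$. For contextual bandits, Theorem 1 then already gives a $\sqrt T$ rate, with a factor $d^{3/4}$.

This choice shifts the noise at every separator context, which is usually wasteful. A better shift moves the noise toward its conditional mean, given that $\pi$ is the leader. With Gaussian noise, the cost of that shift is controlled by $\ln(1/p_L(\pi))$. Leaders of negligible probability can be ignored, which leads to the next lemma.

**Lemma 4.** *Every matrix with distinct rows in $\{0,1\}^D$, together with standard Gaussian noise, is $\gamma$-stable for*
$$\gamma=64\sqrt{2\ln(2D)}\,\ln(eN^2T^2).$$

Lemmas 3 and 4 are proved in Appendix B. Each row of $\Gamma_X$ has at most $dm$ ones, so Gaussian noise gives $B\le\sqrt{2dm\ln N}$. Substituting into Theorem 1 proves our main result.

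**Theorem 2.** *Suppose a separator of size $d$ is known. The phased algorithm with $\Gamma_X$ and Gaussian noise makes $O(K\ln(KT/\beta))$ expected oracle calls per round. Against any adaptive adversary, with probability at least $1-\beta$,*
$$R_T=O\Big(\sqrt{KC\,L_T^*}+KC\Big),\qquad C=O\Big(\sqrt{dm\ln N\,\ln(dK)}\;\ln(NT)+\ln\tfrac1\beta\Big).$$
*In particular, for contextual bandits, $R_T=\widetilde O\big(d^{1/4}(\ln N)^{3/4}\sqrt{KT}\big)$.*

**Comparison to Syrgkanis et al. (2016a).** For $m=1$, the guarantees are as follows.

| | Syrgkanis et al. (2016a) | Theorem 2 |
|---|---|---|
| Worst-case regret | $O(d^{3/4}K\sqrt{\ln N}\,T^{2/3})$ | $\widetilde O(d^{1/4}(\ln N)^{3/4}\sqrt{KT})$ |
| Small-loss bound | no | yes |
| Type of guarantee | expectation | high probability |
| Oracle calls per round | at most $O(T^{1/3})$ | $\widetilde O(K)$ in expectation |

Since $\ln|\Pi|\le d\ln K$, the gain in $d$ outweighs the extra power of $\ln N$. The factor $\sqrt{KT}$ is necessary already for constant policies, where $d=1$ and $N=K$ (Auer et al., 2002).

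### 4.2 Other applications

The following bounds use Lemmas 1 and 3 together with Theorem 1.

**Boolean policies.** Monotone disjunctions and parities of $n$ bits have $d=n$, $N=2^n$ and $K=2$. Their regret is $\widetilde O(n\sqrt{L_T^*}+n^2)$, compared with the earlier $O(n^{5/4}T^{2/3})$.

**Sleeping bandits.** Here the context is an adversarial set of available arms, and a policy is a ranking that plays its best available arm. The $\binom K2$ pairs form a separator, and each ranking is identified by its $K-1$ adjacent pairs. With a ranking oracle, the regret is $\widetilde O(K^{7/4}\sqrt{L_T^*}+K^{7/2})$.

**Transductive learning.** Suppose all contexts come from a known set of size $d$, and identify policies that agree on this set. Then Theorem 1 holds with $C=O(\sqrt{dm\ln N}+\ln(NT/\beta))$. This is a small-loss counterpart of the transductive bound of Syrgkanis et al. (2016a).

## 5 Unknown Separators: Growing the Matrix Online

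We now remove the assumption that $X$ is supplied. Call a sequence of contexts *independent* if, for each of its terms, some two policies disagree on that term but agree on all earlier ones. The maximum length of such a sequence is the *eluder dimension* of $\Pi$. This is the exact-agreement version of the notion of Russo and Van Roy (2013). It is at least the size of the smallest separator and can be much larger.

Start each phase with $X=\emptyset$, and use $\Gamma_X$ with Gaussian noise. A *cell* is a class of policies that agree on $X$. It is *pure* in round $t$ if its members also agree on $x_t$. We change Algorithm 1 in two places:

- A draw returns the empty action if the leader's cell is not pure.
- If this happens to the proposal in step 1, the learner plays the leader's actual action, leaves $\widehat L$ unchanged, and adds $x_t$ to $X$.

**Theorem 3.** *Suppose the eluder dimension is at most a known $d\ge1$. The modified algorithm, tuned as in Appendix C, makes $O(K\ln(KT/\beta))$ expected oracle calls per round, using only contexts it has already seen. With probability at least $1-\beta$,*
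$$R_T=O\Big(\sqrt{KC\,L_T^*}+KC\Big),\qquad C=O\big(dm\ln(dK)\ln(NT)+\ln(1/\beta)\big).$$

## 6 Conclusion

A small separator suffices for oracle-efficient $\sqrt T$ regret, and even for small-loss regret, under bandit feedback with adversarial contexts and losses. The reason is that a leader-dependent shift of the noise needs to cancel only the leader's own loss. Our bounds are optimal in $K$ and $T$ up to logarithms. We have not addressed whether their dependence on $d$ and $\ln N$ is optimal.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

Fix $\pi$, $x$ and $z\ge0$. Let $s_j$ be the vector that Definition 2 provides for $(\pi,x,j)$, and set $s=\sum_{j\in\pi(x)}z_js_j$. Then $\|s\|_1\le\gamma f(\pi)$. For every $\pi'$,
$$\langle\Gamma^\pi-\Gamma^{\pi'},s\rangle\ \ge\sum_{j\in\pi(x)}z_j\big(\pi(x)_j-\pi'(x)_j\big)\ \ge\ f(\pi)-f(\pi'),$$
because the terms with $j\notin\pi(x)$ are nonpositive.

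Consequently, if $\pi$ is the unique leader for $(L,\alpha)$, it is also the unique leader for $(L+f,\alpha-\eta s)$. Translation by $\eta s$ changes the Laplace density by a factor of at most $e^{\eta\|s\|_1}$. Hence $p_{L+f}(\pi)\ge e^{-\gamma\eta f(\pi)}p_L(\pi)$. ∎

### A.2 Proof of Lemma 2

Within round $t$, we condition on the past and on $(x_t,\ell_t)$. Let $q_j$ be the probability that a draw contains $j$. Items with $q_j=0$ are almost surely never proposed, and we omit them from sums involving $1/q_j$. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Step 1: acceptance and the number of draws.** In a single trial of steps 1–3,
$$\mathbb EU=\frac2r\sum_jq_j\cdot\frac r{q_j}\le2K,\qquad 1-w\le4\kappa U .$$
The acceptance probability therefore satisfies $\bar w:=\mathbb Ew\ge1-8\kappa K\ge1/2$. The accepted trial has the law of a single trial reweighted by $w/\bar w$.

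A trial uses at most $1+rK$ draws in expectation. By Wald's identity, all trials together use at most $2(1+rK)$. Also $\Pr[j\in a_t]\le2q_j$, so step 4 uses at most $2K$ expected draws.

**Step 2: estimated losses of the policies.** Since $\mathbb EG_j=1/q_j$, the reweighting in Step 1 gives
$$\mathbb Ey_j\le\ell_t(j)/\bar w\le(1+16\kappa K)\,\ell_t(j).$$
Put $f(\pi)=\langle\pi(x_t),z\rangle$. If $Y>0$, then $e^{\kappa f(\pi)}=(1+\kappa Y)^\theta$ with $\theta=\langle\pi(x_t),y\rangle/Y\in[0,1]$. Both $(1+\kappa Y)^\theta$ and $(1+\kappa Y)^{-\theta}$ are convex in $\theta$, so
$$e^{\kappa f(\pi)}\le1+\kappa\langle\pi(x_t),y\rangle,\qquad \frac{1-e^{-\kappa f(\pi)}}{\kappa}\ge\frac{\langle\pi(x_t),y\rangle}{1+\kappa Y}.\tag{1}$$
These inequalities also hold when $Y=0$.

By the first inequality, $\exp\big(\kappa\widehat L_t(\pi)-\kappa(1+16\kappa K)L_t(\pi)\big)$ is a supermartingale. Thus, with probability at least $1-\beta/3$, for all $t$ and $\pi$,
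$$\widehat L_t(\pi)\le(1+16\kappa K)L_t(\pi)+\frac{\ln(3N/\beta)}{\kappa}.\tag{2}$$

**Step 3: growth of the potential.** Define
$$\Phi(L)=\mathbb E_\alpha\min_\pi\big[L(\pi)+\langle\Gamma^\pi,\alpha\rangle/\eta\big].$$
Symmetry of the noise gives $\Phi(0)=-\gamma B/\kappa$ and $\Phi(L)\le L(\pi)$ for every $\pi$.

For fixed $\alpha$, the minimum along $L+uf$ is piecewise linear in $u$, with slope equal to the value of $f$ at the leader. Therefore
$$\Phi(L+f)-\Phi(L)=\sum_\pi\int_0^1f(\pi)\,p_{L+uf}(\pi)\,du .$$
Stability and nonnegativity of probabilities imply
$$
\begin{aligned}
p_{L+uf}(\pi)&\ge p_L(\pi)e^{-\kappa uf(\pi)}-\min\{(NT)^{-2},e^{-\kappa uf(\pi)}\}\\
&\ge p_L(\pi)e^{-\kappa uf(\pi)}-\frac{e^{-\kappa uf(\pi)/2}}{NT}.
\end{aligned}
$$
Take $L=\widehat L_{t-1}$, integrate, and apply the second inequality in (1). Since $\sum_\pi p_L(\pi)\pi(x_t)=q$, we obtain
$$\Phi(\widehat L_t)-\Phi(\widehat L_{t-1})\ge g_t-\frac2{\kappa T},\qquad g_t:=\frac{\langle q,y\rangle}{1+\kappa Y}.\tag{3}$$
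Summing over rounds gives, for all $t\le T$ and $\pi$,
$$\sum_{i\le t}g_i\le\widehat L_t(\pi)+\frac{\gamma B+2}{\kappa}.\tag{4}$$

**Step 4: the potential pays for the learner's loss.** Let $H=\sum_{j\in a_t}1/q_j$. Call the round *good* if its accepted trial has $U\ge H$.

A trial can violate this only if $n_j<r/(2q_j)$ for some proposed item $j$. That event requires a binomial variable $V$ of mean at most $r/2$ to reach $r$. Its probability is at most
$$2^{-r}\,\mathbb E2^V\le2^{-r}e^{r/2}\le e^{-r/6}.$$
A round therefore fails to be good with probability at most $2Ke^{-r/6}\le\beta/(3T)$.

Condition on a good accepted trial, so that $1/2\le w\le1-2\kappa H$. The $G_j$ are independent geometric variables, with
$$\mathbb E[q_jG_j]=1,\qquad \mathbb E[q_jG_jG_k]\le2/q_k\quad\text{for all }j,k\in a_t .$$
Apply Jensen's inequality under the measure with density $q_jG_j$. For $j\in a_t$, this gives
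$$\mathbb E\frac{q_jy_j}{1+\kappa Y}\ \ge\ \ell_t(j)\,\mathbb E\frac{q_jG_j}{w+\kappa\sum_{k\in a_t}G_k}\ \ge\ \frac{\ell_t(j)}{w+2\kappa H}\ \ge\ \ell_t(j).$$
Writing $c_t=\langle a_t,\ell_t\rangle$, we conclude that $\mathbb Eg_t\ge c_t$.

Moreover, $0\le g_t\le2\sum_{j\in a_t}\ell_t(j)q_jG_j$, so $\mathbb Eg_t^2\le8c_t^2\le8Kc_t$. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get
$$\mathbb Ee^{-\kappa g_t}\le\exp\big(-\kappa(1-4\kappa K)c_t\big).$$
Hence $\exp\big(\kappa\sum_{i\le t,\ i\text{ good}}[(1-4\kappa K)c_i-g_i]\big)$ is a supermartingale. With probability at least $1-2\beta/3$, all rounds are good and, for all $t\le T$,
$$(1-4\kappa K)A_t\le\sum_{i\le t}g_i+\frac{\ln(3/\beta)}\kappa.\tag{5}$$

**Step 5: conclusion.** Combining (2), (4) and (5) yields
$$A_t-L_t(\pi)\le4\kappa KA_t+16\kappa KL_t(\pi)+C(\beta)/\kappa .$$
This proves the lemma when $L_t(\pi)\le A_t$. Otherwise the left side is negative and the claim is immediate. ∎

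### A.3 Proof of Theorem 1

Lemma 2 applies to each phase, conditionally on the history at its start. There are at most $T$ phases, so its conclusion holds in all of them with probability at least $1-\beta$.

The learner's loss in phase $i$ is at most $C/(K\kappa_i^2)+K$. Its regret in that phase against any policy is therefore at most
$$21C/\kappa_i+20\kappa_iK^2\le22C/\kappa_i .$$
If $I$ is the last phase, summing gives $R_T\le44C/\kappa_I$.

If $I=0$, this bound is $704KC$. Otherwise phase $I-1$ was completed, so $A_T\ge C/(4K\kappa_I^2)$ and
$$R_T\le88\sqrt{KC\,(L_T^*+R_T)} .$$
In both cases, $R_T\le88\sqrt{KCL_T^*}+88^2KC$. The bound on draws follows from Lemma 2. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 3

Each row has at most $dm$ ones. For $0<\lambda\le1/2$, the Laplace moment generating function gives
$$B\le\frac1\lambda\ln\big(N(1-\lambda^2)^{-dm}\big)\le\frac{\ln N}\lambda+2dm\lambda .$$
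Choosing $\lambda=\min\{1/2,\sqrt{\ln N/(dm)}\}$ proves the bound on $B$.

For (a), let $s$ equal $\Gamma_X^\pi$ on the $\tau$ contexts that identify $\pi$, and zero elsewhere. Then $\|s\|_1=\tau m$. The quantity $\langle\Gamma_X^\pi-\Gamma_X^{\pi'},s\rangle$ counts the items that $\pi$ plays and $\pi'$ omits on those contexts. All actions have equal size, so this count is at least $1$ whenever $\pi'\ne\pi$.

For (b), take the unit vector of coordinate $(x,j)$. ∎

### B.2 A Gaussian inequality for polytopes

The next lemma bounds how quickly a polytope loses Gaussian measure when all its constraints are tightened. Here $|\cdot|$ is the Euclidean norm and $\alpha$ is standard Gaussian.

**Lemma 5.** *Let $v_1,\dots,v_n\in\mathbb R^D$ be pairwise nonparallel, with $|v_i|\ge1$ and $\langle v_i,v_j\rangle\ge0$. Suppose $\rho\ge1$ satisfies $\sum_ie^{-\rho^2|v_i|^2/2}\le1$. Then*
$$P(b)=\Pr\big[\langle v_i,\alpha\rangle\ge b_i\text{ for all }i\big]$$
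*is positive and continuously differentiable, and*
$$-\sum_i\frac{\partial P}{\partial b_i}\le64\rho\,P\ln(e/P).$$

*Proof.* Let $Q=\{\xi:\langle v_i,\xi\rangle\ge b_i\text{ for all }i\}$. A large multiple of $\sum_iv_i$ lies in the interior of $Q$, so $P>0$.

Let $\phi_i$ be the density of $\langle v_i,\alpha\rangle$. Let $h_i(u)$ be the probability that all other constraints hold, given $\langle v_i,\alpha\rangle=u$. Under this conditioning,
$$\alpha=uv_i/|v_i|^2+\alpha^\perp,$$
where $\alpha^\perp$ is standard Gaussian on $v_i^\perp$.

Because $\langle v_i,v_j\rangle\ge0$, the function $h_i$ is nondecreasing. It is also jointly continuous in $u$ and the other thresholds, since each $\langle v_j,\alpha^\perp\rangle$ with $j\ne i$ is nondegenerate. From $P=\int_{b_i}^\infty\phi_ih_i$, we see that $P$ is $C^1$, with
$$\omega_i:=-\partial P/\partial b_i=\phi_i(b_i)\,h_i(b_i).$$

*Far constraints.* Call $i$ far if $b_i<-\rho|v_i|^2$, and near otherwise. For a far constraint, monotonicity of $h_i$ gives $P\ge h_i(b_i)/2$. Also $\phi_i(b_i)\le\frac12e^{-\rho^2|v_i|^2/2}$. Thus
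$$\sum_{i\text{ far}}\omega_i\le P.\tag{6}$$

*An entropy bound.* Let $W$ be standard Brownian motion in $\mathbb R^D$. For $u\in(0,1]$, define the smooth positive function
$$F_u(\xi)=\Pr[\xi+\sqrt u\,\alpha\in Q].$$
The martingale $M_t=F_{1-t}(W_t)$, for $t<1$, starts at $P$ and takes values in $(0,1]$. By Itô's formula, $M_t\ln M_t$ has drift $|\nabla F_{1-t}|^2/(2F_{1-t})$, evaluated at $W_t$. Since $M_t\ln M_t\le0$, localization and monotone convergence give
$$\int_0^1\mathbb E\Big[\frac{|\nabla F_u|^2}{F_u}(W_{1-u})\Big]\,du\le2P\ln(1/P).\tag{7}$$

*The shift.* By the chain rule, $\nabla F_u(\xi)=\sum_i\omega_{i,u}(\xi)\,v_i$. Here $\omega_{i,u}(\xi)\ge0$ is the product of two factors:

- the density of $\langle v_i,\xi+\sqrt u\,\alpha\rangle$ at $b_i$;
- the conditional probability that $\xi+\sqrt u\,\alpha$ meets the other constraints, given equality in constraint $i$.

Define
$$s_u(\xi)=\mathbb E\big[\sqrt u\,\alpha\ \big|\ \xi+\sqrt u\,\alpha\in Q\big]=u\,\frac{\nabla F_u(\xi)}{F_u(\xi)},$$
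where the second equality follows by differentiating the Gaussian kernel.

By the first expression and convexity, $\xi+s_u(\xi)\in Q$. By the second, $s_u(\xi)$ is a nonnegative combination of the $v_j$, so $\langle v_i,s_u(\xi)\rangle\ge0$. Together these facts give $\langle v_i,s_u(\xi)\rangle\ge(b_i-\langle v_i,\xi\rangle)_+$. Therefore
$$\frac{|\nabla F_u(\xi)|^2}{F_u(\xi)}=\frac{\langle\nabla F_u(\xi),s_u(\xi)\rangle}{u}\ge\frac1u\sum_i\omega_{i,u}(\xi)\,(b_i-\langle v_i,\xi\rangle)_+.\tag{8}$$

*Near constraints.* We take expectations in (8) at $\xi=W_{1-u}$. The first factor of $\omega_{i,u}(\xi)$ depends only on $\langle v_i,\xi\rangle$. The second depends only on the independent component of $\xi$ in $v_i^\perp$, and its mean is $h_i(b_i)$.

Given $\langle v_i,W_1\rangle=b_i$, the variable $\langle v_i,W_{1-u}\rangle$ is Gaussian with mean $(1-u)b_i$ and variance $u(1-u)|v_i|^2$. Bayes' rule thus gives, for a standard normal $\zeta$,
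$$\frac1u\,\mathbb E\Big[\omega_{i,u}(W_{1-u})\,(b_i-\langle v_i,W_{1-u}\rangle)_+\Big]=\omega_i\,\mathbb E\Big(b_i+|v_i|\sqrt{\tfrac{1-u}u}\,\zeta\Big)_+.\tag{9}$$

Suppose $i$ is near and $u\le1/(5\rho^2|v_i|^2)$. Then $|v_i|\sqrt{(1-u)/u}\ge2\rho|v_i|^2$. On the event $\zeta\ge1$, which has probability greater than $5/32$, the positive part in (9) is at least $\rho|v_i|^2$. The integral of (9) over $u\in(0,1)$ is therefore at least
$$\omega_i\cdot\frac1{5\rho^2|v_i|^2}\cdot\frac5{32}\,\rho|v_i|^2=\frac{\omega_i}{32\rho}.$$
Equations (7) and (8) now give $\sum_{i\text{ near}}\omega_i\le64\rho P\ln(1/P)$. Adding (6) finishes the proof. ∎

### B.3 Proof of Lemma 4

The claim is trivial for a single policy. Otherwise, fix $\pi$ and set $v_{\pi'}=\Gamma^{\pi'}-\Gamma^\pi$ for $\pi'\ne\pi$.

In any one coordinate, all nonzero entries of these vectors have the same sign. Their inner products are therefore nonnegative. They are also distinct nonzero vectors in $\{-1,0,1\}^D$, so no two are parallel. At most $D^k$ of them have squared norm $k$. With $\rho=\sqrt{2\ln(2D)}$, we have
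$$\sum_{\pi'}e^{-\rho^2|v_{\pi'}|^2/2}\le\sum_{k\ge1}D^k(2D)^{-k}=1,$$
so Lemma 5 applies.

Let $b_{\pi'}=\eta(L(\pi)-L(\pi'))$ and $\psi(u)=P(b+u\mathbf 1)$. Then $\psi(0)=p_L(\pi)$. Since $f\ge0$, we also have $p_{L+f}(\pi)\ge\psi(\eta f(\pi))$.

Put $\delta=(NT)^{-2}$. By Lemma 5, $\psi'\ge-\gamma\psi$ wherever $\psi\ge\delta$. It remains to show that $\psi(u)\ge e^{-\gamma u}\psi(0)-\delta$ for all $u\ge0$. As $\psi$ is continuous and nonincreasing, there are three cases.

- If $\psi(u)\ge\delta$, integrate the differential inequality on $[0,u]$.
- If $\psi(0)\le\delta$, the right side is nonpositive.
- Otherwise, some $u_0<u$ has $\delta=\psi(u_0)\ge e^{-\gamma u_0}\psi(0)$, so the right side is again nonpositive. ∎

## C Proof of Theorem 3

Use the value of $\gamma$ from Lemma 4 with $D=dK$. In the definition of $C$, replace $B$ by $3dm\sqrt{\ln(2K)}$.

**Testing purity.** Given a leader $\pi$, minimize over $\pi'$ the quantity
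$$(K+1)\sum_{x\in X}\|\pi'(x)-\pi(x)\|_1-\|\pi'(x_t)-\pi(x_t)\|_1 .$$
Each distance is affine in the binary vector $\pi'(x)$, so this takes one oracle call. The minimum is negative exactly when the cell of $\pi$ is not pure. Thus a draw costs two calls.

The contexts added to $X$ form an independent sequence. Hence there are at most $d$ additions in each phase.

**Regret.** Fix a round. Regard each cell as one policy, whose estimated loss is the minimum of $\widehat L_{t-1}$ over its members. Its action is the common action of its members if it is pure, and the empty action otherwise.

The cells have distinct binary rows, so Lemma 4 applies after padding to $dK$ columns. The round is exactly a round of Algorithm 1 on the cells, because an empty proposal is always accepted and causes no update. The only differences are that an impure proposal incurs an extra loss of at most $m$ and enlarges $X$.

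Steps 1, 2 and 4 of Appendix A.2 therefore still hold. Step 2 applies to the original policies, and Step 4 applies to the learner's loss excluding these extra losses.

For Step 3, let $\Phi_X$ be the potential with noise on $X$. It has the same value whether computed over policies or over cells. An update $z$ raises the minimum loss of each cell by at least the loss of that cell's action. Since the potential is monotone, (3) holds for $\Phi_X$.

Initially $\Phi_\emptyset(0)=0$. Adding a context $x$ lowers the potential by at most
$$\frac m\eta\,\mathbb E\|\alpha_x\|_\infty\le\frac{\gamma m\sqrt{2\ln(2K)}}\kappa .$$
Over a phase, these decreases and the extra losses total at most
$$\frac{\gamma dm\sqrt{2\ln(2K)}}\kappa+dm\le\frac{\gamma B}\kappa .$$
The conclusion of Lemma 2 follows with the stated $B$. Appendix A.3 then gives the theorem. ∎
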